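# Admissible and minimax predictive densities of normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies predictive densities for a multivariate normal model with known variances that are themselves normal, with data-dependent mean and covariance. Under Kullback–Leibler loss, we show that such a density with finite risk can be admissible within this class only if its covariance is determined by the Jacobian of its mean. If its covariance or its risk is bounded, it is admissible within the class exactly when this relation holds and its mean is admissible under quadratic loss. These results cover spherical, diagonal and unrestricted covariances, and an example shows that boundedness cannot be dropped. We then prove that the spherical normal density fitted to the harmonic prior dominates the best invariant predictive density for every dimension $p\ge3$ and every variance ratio. It is admissible among spherical normal densities and satisfies a dimension-free oracle inequality.

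*AMS subject classifications:* primary 62C15; secondary 62C07, 62C12, 62C20.

*Keywords:* Predictive density; Kullback–Leibler loss; Admissibility; Complete class; Minimaxity; Oracle inequality.

## 1. Introduction

A probabilistic forecast is often reported as a point prediction together with a variance, that is, as a normal distribution. Shrinkage theory says a great deal about how to choose the point prediction. It says much less about which variance should accompany it, or about when the pair cannot be improved.

We consider these questions in the canonical model. Let $X\sim N_p(\theta,v_xI)$ and $Y\sim N_p(\theta,v_yI)$ be independent given $\theta$, with $v_x,v_y>0$ known. After rescaling we take $v_x=1$ and $v_y=r$, the variance ratio. A predictive density $\hat p(y\mid x)$ is evaluated by its Kullback–Leibler (KL) risk
$$R(\theta,\hat p)=E_\theta\log\frac{p(Y\mid\theta)}{\hat p(Y\mid X)}.$$
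The uniform prior gives $\hat p_U=N(x,(1+r)I)$, which is best invariant and minimax, with constant risk $\frac p2\log(1+1/r)$. For $p\ge3$ it is dominated by the Bayesian predictive densities under the harmonic prior [14] and other superharmonic priors [10]. Admissibility among all predictive densities was studied in [6].

These Bayesian improvements are not normal and are awkward to use. Xu and Zhou [24] therefore sought normal predictive densities with comparable risk properties; see also [11, Section 7]. They proposed the empirical Bayes densities
$$N\big(\lambda(x)x,\ (r+\lambda(x))I\big),\qquad \lambda(x)=(1-c/\|x\|^2)_+ .\tag{1}$$
They proved an oracle inequality, and minimaxity for suitable $c$ when $p\ge p_0(r)$, where $p_0(r)\to\infty$ as $r\to0$. Some restriction is unavoidable for (1). Its risk is at least $\|\theta\|^2P_\theta(\|X\|^2\le c)/(2r)$, which for fixed $c>0$ and $\theta\ne0$ exceeds the minimax risk when $r$ is small.

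Other normal constructions use a constant inflated variance [9], or a variance based on an estimate of the quadratic risk [18], [24, Section 5]. Okudo and Komaki [19] introduced the normal densities that match the moments of a Bayesian predictive density. They obtained improvements under superharmonic priors in the limit of large $r$, and made numerical comparisons with (1). Related ideas appear in work on posterior variances of shrinkage estimators [2,17] and on loss estimation [12,20].

For point estimation under quadratic loss, the corresponding theory has two main parts. Brown [5] showed that admissible estimators are generalized Bayes and that, for bounded risk, admissibility is equivalent to recurrence of an associated diffusion. Srinivasan [21] extended this equivalence to certain estimators with unbounded risk. Stein [23] showed that superharmonic priors yield minimax estimators. Together these results make the harmonic Bayes estimator both admissible and minimax.

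This paper develops both parts for normal predictive densities. In Section 2, we prove a complete class theorem: among densities with finite risk, each mean has at most one admissible covariance. The empirical Bayes, constant variance and unbiased risk constructions are consequently inadmissible even among normal densities, unless the mean is affine. In Section 3, we characterize the admissible normal densities with bounded covariance or bounded risk. The main tool is an inequality that bounds the relative entropy between posteriors by Brown's Dirichlet form. In Section 4, we show that superharmonicity does not guarantee minimaxity of the moment-matched spherical density. We then prove minimaxity for the harmonic prior, for all $p\ge3$ and $r>0$, together with an oracle inequality. Section 5 discusses the scope of the results. The lemmas are proved in the Appendix.

## 2. The normal predictive densities

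Let $\mathcal A$ be one of three spaces of $p\times p$ matrices: the multiples of $I$, the diagonal matrices, or all symmetric matrices. Let $\Pi$ be the orthogonal projection onto $\mathcal A$, so that $\Pi V$ is $(\operatorname{tr}V/p)I$, the diagonal of $V$, or $V$, respectively.

We write $\mathcal N$ for the class of predictive densities $N(\delta(x),S(x))$ with $\delta,S$ measurable and $S(x)\in\mathcal A$ positive definite. The first choice of $\mathcal A$ gives the *spherical* class. Rules that agree for almost every $x$ are identified. A rule is *admissible in $\mathcal N$* if no member of $\mathcal N$ dominates it, and it has *finite risk* if its risk is finite at every $\theta$.

The loss of $N(\delta,S)$ is
$$L(\theta;\delta,S)=\tfrac12\big\{\log\det(S/r)+r\operatorname{tr}S^{-1}-p+(\delta-\theta)^\top S^{-1}(\delta-\theta)\big\}.\tag{2}$$
Write $K(P,P')=\int\log(dP/dP')\,dP$ for the KL divergence. If $\mu_1,\dots,\mu_p$ are the eigenvalues of $S^{-1}S_1$, then
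$$2K\big(N(\delta_1,S_1),N(\delta,S)\big)=(\delta_1-\delta)^\top S^{-1}(\delta_1-\delta)+\sum_i(\mu_i-1-\log\mu_i).\tag{3}$$

Let $\phi$ be the $N_p(0,I)$ density. By a *prior* we mean a nonzero measure $\pi$ whose marginal $m_\pi=\phi*\pi$ is finite everywhere. Its posterior mean and covariance are
$$\delta_\pi=x+\nabla\log m_\pi,\qquad V_\pi=\nabla\delta_\pi .$$
Following [19], define the moment-matched density
$$\tilde p_\pi=N\big(\delta_\pi,\ rI+\Pi V_\pi\big).$$

Since $S^{-1}\in\mathcal A$, we have $\operatorname{tr}(S^{-1}V_\pi)=\operatorname{tr}(S^{-1}\Pi V_\pi)$. Hence, by (2) and (3), the posterior expected loss of any $\hat p\in\mathcal N$ exceeds that of $\tilde p_\pi$ by $K(\tilde p_\pi,\hat p)$. For a compactly supported prior, $\tilde p_\pi$ is therefore the Bayes rule in $\mathcal N$, and the excess Bayes risk of $\hat p$ is
$$B(\pi,\hat p)=\int m_\pi\,K(\tilde p_\pi,\hat p)\,dx .$$
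The counterpart under quadratic loss is $B_Q(\pi,\delta)=\int m_\pi\|\delta_\pi-\delta\|^2dx$. The next lemma adapts the classical conditions of Blyth [4], Stein [22] and Farrell [8] to $\mathcal N$.

**Lemma 1.** *Let $\hat p\in\mathcal N$ have finite risk.*

*(i) Some rule that is admissible in $\mathcal N$ has risk nowhere larger than that of $\hat p$.*

*(ii) Suppose that $B(\pi_j,\hat p)\to0$ for compactly supported priors $\pi_j\ge\pi_0$, where $\pi_0$ is a fixed nonzero measure. Then $\hat p$ is admissible in $\mathcal N$.*

*(iii) If $\hat p$ is admissible in $\mathcal N$, such priors exist with $\pi_0$ the unit mass at $0$.*

*Parts (ii) and (iii) also hold, with $B_Q$, for point estimators with finite quadratic risk.*

**Proof.** See Appendix. □

**Theorem 1.** *Suppose that $\hat p=N(\delta,S)$ has finite risk and is admissible in $\mathcal N$. Then $\hat p=\tilde p_\pi$ for some prior $\pi$. In particular, $\delta$ has a smooth version and*
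$$S=rI+\Pi\nabla\delta .\tag{4}$$

**Proof.** Take $\pi_j$ from Lemma 1(iii). Since $m_{\pi_j}\ge\phi$, we have $K(\tilde p_{\pi_j},\hat p)\to0$ almost everywhere along a subsequence. By (3), $\delta_{\pi_j}\to\delta$ and $rI+\Pi V_{\pi_j}\to S$ almost everywhere.

We identify the limit as in [5]. Let $\nu_j$ be the posterior under $\pi_j$ at $x=0$, and put $\psi_j(x)=\log\int e^{x^\top\theta}d\nu_j$. Then $\psi_j$ is convex, $\psi_j(0)=0$ and $\nabla\psi_j=\delta_{\pi_j}$. Thus $\psi_j(x)\le x^\top\delta_{\pi_j}(x)$, which is bounded in $j$ for almost every $x$. By convexity, the $\psi_j$ are uniformly bounded above on every compact set.

A further subsequence of $\nu_j$ therefore converges weakly to a probability measure $\nu$, and the Laplace transforms converge together with all their derivatives. For the prior $d\pi=e^{\|\theta\|^2/2}d\nu$, this gives $\delta_{\pi_j}\to\delta_\pi$ and $V_{\pi_j}\to V_\pi$. Hence $\hat p=\tilde p_\pi$. □

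In the spherical class, (4) says that the variance must be $r+\operatorname{div}\delta/p$. The inflation over $r$ is thus the estimated degrees of freedom per coordinate. The usual constructions violate this relation, however well the mean is chosen.

**Corollary 1.** *Let $N(\delta(x),s(x)I)$ have finite risk, and suppose that $\delta$ is not affine. This density is dominated by another spherical normal density in each of the following cases.*

*(i) $\delta=\lambda(x)x$ and $s=r+\lambda(x)$ for some function $\lambda$.*

*(ii) $s$ is constant.*

*(iii) $\delta$ is weakly differentiable and $s=r+\hat R/p$ or $s=r+\hat R_+/p$, where $\hat R=\|\delta-x\|^2+2\operatorname{div}\delta-p$ is Stein's unbiased risk estimate.*

**Proof.** Otherwise Theorem 1 gives $\delta=\delta_\pi$ and $p(s-r)=\operatorname{div}\delta=\operatorname{tr}V_\pi$.

In case (i), $\lambda$ is then smooth and $x^\top\nabla\lambda=0$. So $\lambda$ is constant on rays and equals $\lambda(0)$.

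In case (ii), $V_\pi$ is the Hessian of a convex function with constant Laplacian. Its entries are bounded harmonic functions, and hence constants.

In case (iii), $\pi$ is not a point mass, so $\operatorname{tr}V_\pi>0$ and $\hat R=\operatorname{tr}V_\pi$. But $\hat R=\operatorname{tr}V_\pi+\Delta m_\pi/m_\pi$. Thus $m_\pi$ is positive and harmonic, and hence constant.

In each case $\delta$ is affine, a contradiction. □

## 3. Admissibility of the normal predictive densities

### 3.1. A necessary and sufficient condition

Call a prior $\pi$ *recurrent* if there are compactly supported Lipschitz functions $u_j$ with
$$u_j\ge1\ \text{on the unit ball},\qquad \int m_\pi\|\nabla u_j\|^2dx\to0 .\tag{5}$$
This is the variational form of recurrence for Brown's diffusion. When $m_\pi$ depends only on $\rho=\|x\|$, it is equivalent to $\int_1^\infty \{\rho^{p-1}m_\pi(\rho)\}^{-1}d\rho=\infty$.

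We work under the condition
$$V_\pi(x)\le\Lambda I\quad\text{for all }x,\tag{6}$$
where $0<\Lambda<\infty$. It allows $\delta_\pi(x)-x$ to be unbounded.

**Lemma 2.** *If $\tilde p_\pi$ has bounded covariance or bounded risk, then (6) holds for some $\Lambda$.*

**Proof.** See Appendix. □

The quantity $B_Q$ involves only first derivatives of the log marginals, whereas $B$ also involves second derivatives. We control both through the whole posterior, in the spirit of Eaton [7]. For $h\ge0$, put
$$\operatorname{Ent}_x(h)=E_\pi(h\log h\mid x)-E_\pi(h\mid x)\log E_\pi(h\mid x).$$

**Lemma 3.** *Assume (6). There is a constant $C=C(p,r,\Lambda)$ such that, for every bounded, compactly supported $h\ge0$ with $h\pi\neq0$,*
$$B(h\pi,\tilde p_\pi)+B_Q(h\pi,\delta_\pi)\le C\int m_\pi(x)\operatorname{Ent}_x(h)\,dx .$$

**Proof.** See Appendix. □

The central step is the following inequality. Partition $\mathbb R^p$ into the half-open unit cubes $Q$ of the integer grid, and let $u_Q$ denote the Lebesgue average of $u$ over $Q$.

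**Lemma 4.** *Assume (6). Let $u$ be Lipschitz with compact support, and set $h(\theta)=u_Q^2$ for $\theta\in Q$. Then*
$$\int m_\pi(x)\operatorname{Ent}_x(h)\,dx\le C(p,\Lambda)\int m_\pi\|\nabla u\|^2dx .$$

**Proof.** See Appendix. □

**Theorem 2.** *Let $\hat p=N(\delta,S)\in\mathcal N$ have finite risk, and suppose that either $S$ or the risk is bounded. The following are equivalent.*

*(a) $\hat p$ is admissible in $\mathcal N$.*

*(b) $\hat p=\tilde p_\pi$ for a recurrent prior $\pi$.*

*(c) $\delta$ is an admissible estimator of $\theta$ under quadratic loss, and $S=rI+\Pi\nabla\delta$.*

**Proof.** Every admissible point estimator equals $\delta_\pi$ almost everywhere for some prior $\pi$ [5], and $\nabla\delta$ in (c) refers to this version. Together with Theorem 1, this shows that each statement implies $\hat p=\tilde p_\pi$ for some $\pi$. By Lemma 2, (6) holds. In particular, $\delta$ is Lipschitz and has finite quadratic risk.

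Suppose that (a) or (c) holds. Lemma 1(iii) gives compactly supported priors with $m_{\pi_j}\ge\phi$ and $B_Q(\pi_j,\delta)\to0$. In case (a), we use here that $B_Q\le2(r+\Lambda)B$ by (3). The functions $f_j=(m_{\pi_j}/m_\pi)^{1/2}$ have a common positive lower bound on the unit ball, and
$$4\int m_\pi\|\nabla f_j\|^2dx=B_Q(\pi_j,\delta)\to0 .$$
Let $\chi_M(x)=\min\{1,(2-\|x\|/M)_+\}$. Then
$$\int m_\pi\|\nabla(\chi_Mf_j)\|^2dx\le2\int m_\pi\|\nabla f_j\|^2dx+2M^{-2}\pi_j(\mathbb R^p).$$
Taking $M=M_j$ large and multiplying by a fixed constant gives (5). Thus (b) holds.

Conversely, let $u_j$ satisfy (5), and construct $h_j$ as in Lemma 4. Fix a cube $Q$ with $\pi(Q)>0$. Since $\nabla u_j\to0$ locally in $L^2$ and $u_j\ge1$ on the unit ball, the Poincaré inequality gives $\liminf_j(u_j)_Q\ge1$. Hence $h_j\pi\ge\frac12\pi|_Q$ for large $j$. By Lemmas 3 and 4, both $B(h_j\pi,\hat p)$ and $B_Q(h_j\pi,\delta)$ tend to $0$. Lemma 1(ii) gives (a) and (c). □

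Every minimax rule has bounded risk, so Theorem 2 applies to all minimax normal densities. Note also that the condition on the prior involves neither $r$ nor $\mathcal A$.

**Example.** Let $\pi(\theta)=\|\theta\|^{-\alpha}$ with $0\le\alpha<p$, so that $m_\pi(x)\asymp(1+\|x\|)^{-\alpha}$. The general identity
$$E_\pi\big(e^{\xi^\top(\theta-x)}\mid x\big)=e^{\|\xi\|^2/2}\,m_\pi(x+\xi)/m_\pi(x)\tag{7}$$
shows that (6) holds. Thus, in each of the three classes and for every $r$, the density $\tilde p_\pi$ is admissible if and only if $\alpha\ge p-2$.

### 3.2. The role of boundedness

Without boundedness, a large predictive variance can compensate for a poor mean.

**Proposition 1.** *For $p=1$ and every $r>0$, there is a normal predictive density with finite risk that is admissible in $\mathcal N$, although its mean is inadmissible under quadratic loss.*

**Proof.** Let $x_j=j^5$ for $j\ge1$. Choose $c_j$ and $\theta_j$ so that $f_j(x)=c_j\phi(x-\theta_j)$ equals $j^{-2}$ at $x_j$ and $(j+1)^{-2}$ at $x_{j+1}$. Then
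$$\theta_j=\tfrac12(x_j+x_{j+1})+O(j^{-5}),\qquad G_j:=\theta_j-\theta_{j-1}\sim5j^4,\qquad f_j/f_{j-1}=e^{G_j(x-x_j)} .$$
Let $\pi$ put mass $c_j$ at $\theta_j$. Write $m=\sum_jf_j$ and $\tilde p_\pi=N(\delta,S)$.

Put $I_1=(-\infty,x_2]$ and $I_j=[x_j,x_{j+1}]$ for $j\ge2$. On $I_j$ we have $f_i\le e^{1-|i-j|}f_j$, so $m\le Cf_j$ and $E_\pi(\theta^2\mid x)\le Cj^{10}$. In particular, the KL and quadratic risks are finite.

Since $\int_{x_j}^{x_{j+1}}dx/f_j\le Cj^{-2}$, we have $\int_0^\infty dx/m<\infty$. A compactly supported Lipschitz $u$ with $u(0)\ge1$ satisfies $1\le\int mu'^2\cdot\int_0^\infty dx/m$, so $\pi$ is not recurrent. The proof that (c) implies (b) used only finiteness of the quadratic risk. Hence $\delta$ is inadmissible.

Now let $\pi_i$ be the restriction of $\pi$ to $\{\theta_j:j<i\}$. Write $m_i$ for its marginal, $\tilde p_{\pi_i}=N(\delta_i,S_i)$, and $\tau=G_i(x-x_i)$. Bounding $\log f_j$ by its tangent at $x_{j+1}$ gives, for large $i$,
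$$m_i(x)\le Ci^{-2}e^{-\tau/2+|\tau|/100}.$$
Indeed, for $x\ge x_{i-1}$ we use $m_i\le Cf_{i-1}$ and $(x_i-\theta_{i-1})/G_i\to1/2$. For $x<x_{i-1}$, the tangent bounds give $m_i\le Ce^{G_i(x_{i-1}-x)/2}$.

The divergence $K_i=K(\tilde p_{\pi_i},\tilde p_\pi)$ satisfies
$$2K_i=\frac{S_i+(\delta_i-\delta)^2}{S}-1+\log\frac S{S_i},\qquad \frac{S_i+(\delta_i-\delta)^2}{S}\le\frac m{m_i}.$$
The inequality follows by keeping only the atoms $j<i$ in the posterior variance under $\pi$. There are three ranges of $x$.

- For $x\le x_i$, we have $m/m_i-1\le Ce^\tau$ and $S-S_i\le\sum_{j\ge i}\theta_j^2f_j/m\le Ci^{10}e^\tau$. So $2K_i\le Ce^\tau+\log(1+Ci^{10}e^\tau)$.
- For $x\in I_i$, we have $2K_i\le C\min(e^\tau,i^{10})+C\log i$.
- For $x\ge x_{i+1}$, we have $2K_i\le Cx^2$ and $\tau\ge x$.

In all three ranges $K_i\le Ci^{11/2}e^{\tau/2-|\tau|/20}$. Therefore $B(\pi_i,\tilde p_\pi)\le Ci^{7/2}/G_i\to0$, and Lemma 1(ii) applies. □

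## 4. Minimaxity and an oracle inequality

In this section $\mathcal N$ is the spherical class and $p\ge3$. We write $\tilde p_H$ for the moment-matched density under the harmonic prior $\|\theta\|^{2-p}$. With $F_d$ the $\chi^2_d$ distribution function, it has the closed form
$$\tilde p_H=N\Big(\lambda x,\ \Big\{r+\frac{2+\lambda(1-\lambda)\|x\|^2}{p}\Big\}I\Big),\qquad \lambda=1-\frac{p-2}{\|x\|^2}\,\frac{F_p(\|x\|^2)}{F_{p-2}(\|x\|^2)}.\tag{8}$$
The variance formula follows from (10) below.

### 4.1. Minimaxity for every variance ratio

**Lemma 5.** *Let $\tilde p_\pi=N(\delta_\pi,sI)$, and suppose that the derivatives of $\log m_\pi$ of orders one to four are bounded. Then*
$$R(\theta,\tilde p_\pi)-R(\theta,\hat p_U)=E_\theta\Big[\frac p2\log\frac s{1+r}+\frac{\Delta(m_\pi/s)}{2m_\pi}\Big].\tag{9}$$

**Proof.** See Appendix. □

Put $n=p/2$, $a=n-1$ and $t=\|x\|^2/2$. The harmonic marginal is proportional to
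$$m_H=\int_0^1b^{a-1}e^{-bt}\,db,$$
and it satisfies the hypothesis of Lemma 5. Let $\beta$ and $v$ be the mean and variance of $b$ under the density proportional to $b^{a-1}e^{-bt}$ on $(0,1)$. Define the nonnegative functions
$$\lambda=1-\beta,\qquad k=e^{-t}/m_H,\qquad z=t\beta,\qquad w=tv,\qquad\gamma=k\lambda,\qquad q=n\lambda+w .$$
Then $\tilde p_H$ has mean $\lambda x$ and variance $s=r+q/n$.

**Lemma 6.** *We have $\Delta m_H=-2e^{-t}$ and*
$$z+k=a,\qquad w+\gamma=\beta,\qquad q=1+z\lambda,\qquad n-q=a\beta+\gamma,\tag{10}$$
$$v\le\lambda^2,\qquad v\le\lambda\beta/2,\qquad k\lambda^2\le(n+1)v .\tag{11}$$
*Moreover,*
$$\frac{\Delta(m_H/s)}{2m_H}\le-\frac ks+\frac J{ns^2},\tag{12}$$
*where*
$$J=G+\gamma\Big\{t\lambda^2-1+\frac{2\lambda(q-1)}q\Big\},\qquad G=zw\beta\Big(1+\frac{2\beta}q\Big)+w^2 .$$

**Proof.** See Appendix. □

Formula (9) involves four derivatives of the marginal. As a result, the superharmonic condition of [10,23] does not carry over.

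**Proposition 2.** *For every $p\ge3$ and $r>0$, there is a superharmonic prior $\pi$ for which the spherical density $\tilde p_\pi$ is not minimax.*

**Proof.** Add a small multiple of the harmonic prior to the uniform prior, so that $m_\pi=1+\varepsilon m_H$. All derivatives of $m_H$ are bounded. Uniformly in $x$, the integrand in (9) is therefore
$$\varepsilon\Big\{\frac{\Delta m_H}{1+r}-\frac{\Delta^2m_H}{2p(1+r)^2}\Big\}+O(\varepsilon^2).$$
Now $E_\theta\Delta m_H=-2^{1-p/2}e^{-\|\theta\|^2/4}$, and $E_\theta\Delta^2m_H$ is the Laplacian of this function of $\theta$. So the risk difference equals
$$\varepsilon\,\frac{2^{1-p/2}e^{-\|\theta\|^2/4}}{1+r}\Big\{\frac{\|\theta\|^2-2p}{8p(1+r)}-1\Big\}+O(\varepsilon^2).$$
Fix $\theta$ with $\|\theta\|^2>2p+8p(1+r)$ and take $\varepsilon$ small. □

The harmonic prior itself does give minimaxity, with no condition linking $p$ and $r$.

**Theorem 3.** *For every $p\ge3$ and $r>0$, we have $R(\theta,\tilde p_H)<R(\theta,\hat p_U)$ for all $\theta$. Thus $\tilde p_H$ is minimax among all predictive densities. It is also admissible among spherical normal predictive densities.*

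**Proof.** Admissibility is the case $\alpha=p-2$ of the Example. We show that the integrand in (9) is negative for all $t>0$.

Put $\sigma=ns\ge q$. By (12), it suffices to show that
$$J<k\sigma+\sigma^2\log\{1+(n-q)/\sigma\}.$$
The right side increases with $\sigma$, and $\log(1+\xi)>2\xi/(2+\xi)$ for $\xi>0$. So it is enough to prove
$$J\le kq+\kappa(a\beta+\gamma),\qquad\text{where }\kappa=\frac{2q^2}{q+n}.$$
Since $n\lambda\le q\le n$ and $q\ge1$, we have
$$kq\ge n\gamma,\qquad \frac{2\lambda(q-1)}q\le2-\frac2n,\qquad \kappa\ge\frac{2n\lambda^2}{1+\lambda}\ge n\lambda^2 .\tag{13}$$
The claim is therefore reduced to
$$G+\gamma\lambda^2(t-t_1)\le\kappa a\beta,\qquad t_1=2n-1+2/n .\tag{14}$$

*Case 1: $t\le t_1$.* We show that $G\le\kappa a\beta$. As $z\le a$, we have $\kappa a\ge2q^2z/(1+z+q)$. It thus suffices to bound $(1+z+q)G/(z\beta)$ by $2q^2$.

By (10) and (11),
$$zw\beta\le(q-1)^2,\qquad w\le z\lambda/2=(q-1)/2,\qquad w\le\beta\le1 .\tag{15}$$
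Also $w(1+z+q)=zw\beta+2qw$. Hence
$$\frac{(1+z+q)G}{z\beta}\le\{(q-1)^2+2qw\}\Big(1+\frac{2\beta}q\Big)+w+\frac{(1+q)(1-\beta)}2 .$$
For fixed $q$ and $w$, the right side is affine in $\beta$, so we check the endpoints.

At $\beta=0$ it is at most $(q-1)^2+q^2\le 2q^2$, because $w\le(q-1)/2$.

At $\beta=1$ it equals $q^2-3+2/q+w(2q+5)$. For $1\le q\le3$, using $w\le(q-1)/2$, this is at most $2q^2+\frac32q+\frac2q-\frac{11}2\le2q^2$. For $q\ge3$, using $w\le1$, it is at most $q^2+2q+2+\frac2q\le2q^2$.

*Case 2: $t>t_1$.* We show that each term on the left of (14) is at most $\kappa a\beta/2$. By Jensen's inequality,
$$\beta/k=\int_0^1b^ae^{(1-b)t}db\ge n^{-1}e^{t/(n+1)} .$$
Since $2n$ is an integer, $(2n-3)(n-2)\ge0$, which is equivalent to $t_1\ge\frac43(n+1)$. Also $n+1\le5a$ and $\gamma\le k$. Maximizing $(t-t_1)e^{-t/(n+1)}$ and using (13), we obtain
$$\gamma\lambda^2(t-t_1)\le\beta\lambda^2n(n+1)e^{-7/3}\le5e^{-7/3}\kappa a\beta<\tfrac12\kappa a\beta .$$

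For the other term, put $\rho=\beta/\lambda$ and $\tau=n+2/n$. Then $t\lambda=t-z>\tau$ and $\rho=z/(t\lambda)<a/\tau<1$. Using $w\le\beta$, $q\ge n\lambda$ and $4a\le n^2$, we get
$$G\le\beta^2(n+2a\beta/q)\le n\beta^2(2+\rho)/2 .$$
By (13), $\kappa\ge2n\lambda/(2+\rho)$. Since $\beta\le a/t$, it follows that
$$\frac G{\kappa a\beta}\le\frac{(2+\rho)^2}{4t\lambda}\le\frac{4+5a/\tau}{4\tau}.$$
The last expression is less than $1/2$, because
$$2\tau^2-4\tau-5a=2n^2-9n+13-8(n-1)/n^2\ge2n^2-9n+11>0 .$$
This proves (14). □

### 4.2. An oracle inequality

Among the densities $N(\lambda x,(r+\lambda)I)$ with constant $\lambda$, the best one at $\theta$ has coefficient $\lambda^*=\|\theta\|^2/(p+\|\theta\|^2)$ and risk $\frac p2\log(1+\lambda^*/r)$ [24, Lemma 3]. For (1) with $c=p-2$, Xu and Zhou [24, Theorem 2] bounded the excess over this oracle risk by a constant, which is of order $r^{-3}$ for small $r$. The density (8) retains this property, with a smaller constant for every $r$.

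**Theorem 4.** *For every $p\ge3$, $r>0$ and $\theta$,*
$$R(\theta,\tilde p_H)\le\frac p2\log\Big(1+\frac{\lambda^*}r\Big)+\frac1r+\frac4{r^2}.$$

**Proof.** Let $s_0=r+\lambda^*$. By (9) and (12), the excess over the oracle risk is at most
$$E_\theta\big[n\log(s/s_0)-k/s+J/(ns^2)\big].$$
We first note that
$$n\log\frac s{s_0}-\frac ks\le\frac{n(s-s_0)-k}{s_0}+\frac{k^2}{2nr^2}.\tag{16}$$
Indeed, with $\xi=s/s_0$, the left side minus the first term on the right is $n(\log\xi-\xi+1)+k(\xi-1)/s$. This is nonpositive for $\xi\le1$. For $\xi>1$ it is at most $k^2/(2nss_0)$, because $\log\xi-\xi+1\le-(\xi-1)^2/(2\xi)$.

Stein's unbiased estimate of the quadratic risk of $\lambda x$ is $2(q-k)$. Kubokawa [16] proved that this estimator has risk no larger than that of the James–Stein estimator. The latter risk is at most $2+p\lambda^*$ [13, Chapter 2]. So the first term on the right of (16) has expectation at most $1/s_0\le1/r$.

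Multiplying $k\lambda\le\beta$ by $t$ gives $k(t-a+k)\le a$, and hence $k^2\le2a+(a-t)_+^2$. The variable $t$ is stochastically smallest at $\theta=0$, where it has mean and variance $n$. Thus $E_\theta k^2\le3n$.

Finally, (11) gives $zw\beta+t\gamma\lambda^2\le(n+1)w$. By (15), $zw\beta\le\min(a,q^2)$, so $2zw\beta/q\le2\sqrt a\le n$. Since $\beta$ decreases from its value $a/n$ at $t=0$,
$$J\le(n+2)w+\gamma+n\le(n+2)a/n+n\le17n/8 .$$
The excess risk is therefore at most $1/r+(3/2+17/8)/r^2$. □

## 5. Discussions

For normal predictive densities with bounded covariance or bounded risk, admissibility within the class reduces to admissibility of the mean under quadratic loss, together with the variance formula (4). Minimaxity does not transfer in the same way, as Proposition 2 shows. Nevertheless, the density (8) meets the aims of [24] for every $p\ge3$ and every variance ratio. It has a closed normal form, it is exactly minimax, and it stays within a constant of the linear oracle. In addition, no spherical normal density dominates it.

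Our admissibility statements are relative to $\mathcal N$, and we do not claim that (8) is admissible among all predictive densities. By Lemma 1(i), the diagonal and unrestricted classes also contain admissible rules that satisfy the risk bounds of Theorems 3 and 4. The harmonic moment-matched densities in those classes are admissible by Theorem 2, but we have not proved that they are minimax. Unknown variances are not treated here. It also remains to find an explicit criterion for admissibility when neither the covariance nor the risk is bounded. By Proposition 1, that criterion must differ from (5).

## Appendix

This Appendix contains the proofs of Lemmas 1–6. Constants $C$ may change from line to line.

**Proof of Lemma 1.** Use the natural parameter $\eta=(S^{-1}\delta,S^{-1})$. The loss (2) is nonnegative and strictly convex in $\eta$, with compact sublevel sets. For $\theta,\theta'$ in a bounded set, (2) gives
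$$\|\eta\|+L(\theta',\eta)\le C\{1+L(\theta,\eta)\}.$$
Every risk function is lower semicontinuous by Fatou's lemma. A finite risk function is continuous by dominated convergence, since for $\theta$ in a cube, $\phi(x-\theta)$ is bounded by a constant times the sum of its values at the vertices.

We use the following compactness property. If $\sup_jR(0,\hat p_j)<\infty$, then some rule in $\mathcal N$ has risk at most $\limsup_jR(\theta,\hat p_j)$ at every $\theta$. Indeed, the natural parameters are bounded in $L^1(\phi)$. By Komlós' theorem [15], a subsequence has Cesàro means that converge almost everywhere. Convexity, compactness of the sublevel sets and Fatou's lemma show that the limit is such a rule.

(i) Minimize $R(0,\cdot)$ over the rules whose risk is nowhere larger than that of $\hat p$. A minimizer exists by the compactness property and is unique by strict convexity. It is therefore admissible.

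(ii) Suppose that another rule dominates $\hat p$. Their midpoint $\hat p'$ in the natural parameter has strictly smaller risk than $\hat p$ at every $\theta$. Then
$$B(\pi_j,\hat p)\ge\int\{R(\theta,\hat p)-R(\theta,\hat p')\}\,d\pi_0>0$$
for all $j$, a contradiction.

(iii) Fix $\varepsilon>0$, and put $b(\theta)=R(\theta,\hat p)-\varepsilon1\{\theta=0\}$. There is a finite set $F\ni0$ on which no rule has risk at most $b$. Otherwise, the compactness property would give a rule with risk at most $b$ on a countable dense set containing $0$. By the continuity properties above, that rule would dominate $\hat p$.

The vectors in $\mathbb R^F$ that lie above some risk vector form a closed convex set, which excludes $b|_F$. Strict separation gives a nonnegative measure $\mu$ on $F$ whose Bayes risk exceeds $\int b\,d\mu$. That is, $B(\mu,\hat p)<\varepsilon\mu(\{0\})$. Divide $\mu$ by $\mu(\{0\})>0$ and let $\varepsilon\to0$.

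The same arguments apply to quadratic loss, with $\eta=\delta$. □

**Proof of Lemma 2.** If the covariance is bounded, then so is $\operatorname{tr}V_\pi=\operatorname{tr}\Pi V_\pi$, and (6) follows.

Suppose that the risk is bounded. Fix $\theta$ with $d=\delta_\pi(\theta)-\theta\ne0$. The ball of radius $1/2$ about $\theta+d/\|d\|$ has a positive $P_\theta$-probability that depends only on $p$. It therefore contains a point $x$ at which the loss is at most a constant independent of $\theta$. By (2), $\|\delta_\pi(x)-\theta\|\le C$. Since $\delta_\pi$ is the gradient of a convex function,
$$\tfrac12\|d\|\le d^\top(x-\theta)\le(\delta_\pi(x)-\theta)^\top(x-\theta)\le\tfrac32C .$$
Thus $\nabla\log m_\pi$ is bounded, and (7) with $\|\xi\|=1$ gives (6). □

**Proof of Lemma 3.** Fix $x$. Let $P$ and $P_1$ be the posteriors under $\pi$ and $h\pi$, with means $\delta,\delta_1$ and covariances $V,V_1$. Put $D=K(P_1,P)$, so that $m_{h\pi}D=m_\pi\operatorname{Ent}_x(h)$.

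The cumulant generating function of $P$ has Hessian $V_\pi(x+\xi)$ at $\xi$. By (6),
$$E_Pe^{\xi^\top(\theta-\delta)}\le e^{\Lambda\|\xi\|^2/2}.$$
As in [3], we apply the inequality $E_{P_1}f\le D+\log E_Pe^f$. Linear functions $f$ give $\|\delta_1-\delta\|^2\le2\Lambda D$.

For a unit vector $e$, the variable $W=\{e^\top(\theta-\delta)\}^2$ satisfies $E_Pe^{W/(4\Lambda)}\le\sqrt2$. Hence $\log E_Pe^{c(W-E_PW)}\le Cc^2$ for $|c|\le1/(8\Lambda)$. Taking $c=\pm\min\{\sqrt D,1/(8\Lambda)\}$ gives $|E_{P_1}W-E_PW|\le C(\sqrt D+D)$. Consequently,
$$\|V_1-V\|\le C(\sqrt D+D).$$

The eigenvalues in (3) satisfy $\mu_i\ge r/(r+\Lambda)$ and $|\mu_i-1|\le\|V_1-V\|/r$. Therefore
$$\mu_i-1-\log\mu_i\le C\min\{|\mu_i-1|^2,|\mu_i-1|\}\le CD .$$
Thus $K(\tilde p_{h\pi},\tilde p_\pi)+\|\delta_1-\delta\|^2\le CD$. Multiply by $m_{h\pi}$ and integrate. □

**Proof of Lemma 4.** Firstly, we establish two weighted Poincaré inequalities. Write $\langle y\rangle^2=1+\|y\|^2$. Let $f$ be bounded and Lipschitz, with average zero on a unit cube containing the origin. We claim that
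$$\int\langle y\rangle^{2j}f^2\phi\,dy\le C(p)\int\langle y\rangle^{2j-2}\|\nabla f\|^2\phi\,dy,\qquad j=0,1.\tag{17}$$
For the vector field $F=\langle y\rangle^{2j-2}y$, integration by parts gives
$$\int f^2(y^\top F-\operatorname{div}F)\phi=2\int f\,F^\top\nabla f\,\phi\le\frac12\int\langle y\rangle^{2j}f^2\phi+2\int\langle y\rangle^{2j-2}\|\nabla f\|^2\phi .$$
Here $y^\top F-\operatorname{div}F\ge\langle y\rangle^{2j}-(p+1)\langle y\rangle^{2j-2}$. This is at least $\frac34\langle y\rangle^{2j}$ outside the ball $U$ of radius $2\sqrt{p+1}$ about the origin. The cube lies in $U$, so the ordinary Poincaré inequality gives $\int_Uf^2\le C(p)\int_U\|\nabla f\|^2$. This proves (17).

Secondly, we study the posterior probabilities of the cubes. For $\pi(Q)>0$, put $P_Q(x)=\pi(Q\mid x)$ and $\ell_Q=-\log P_Q$. The function $\ell_Q$ is nonnegative, and its Hessian is $V_\pi-V_{\pi|_Q}\le\Lambda I$. Evaluating the resulting quadratic upper bound at $x-\nabla\ell_Q(x)/\Lambda$ gives $\|\nabla\ell_Q\|^2\le2\Lambda\ell_Q$. Hence
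$$\ell_Q(y)\le2\ell_Q(x)+\Lambda\|y-x\|^2\quad\text{for all }x,y.\tag{18}$$
Moreover, if $c_Q$ is the center of $Q$, then Gibbs' inequality and (6) give, uniformly in $x$,
$$\sum_QP_Q\ell_Q\le\sum_QP_Q\|c_Q-\delta_\pi\|^2+\log\sum_Qe^{-\|c_Q-\delta_\pi\|^2}\le C(p,\Lambda).\tag{19}$$

Thirdly, we bound the entropy. Rothaus' lemma [1, Lemma 5.1.4] states that, under any probability measure and for any constant $c$,
$$\operatorname{Ent}\big((f+c)^2\big)\le\operatorname{Ent}(f^2)+2Ef^2 .$$
Apply it to the posterior at $x$, with $c=u(x)$ and with $f$ equal to $f_Q=u_Q-u(x)$ on $Q$. Since $f_Q^2P_Q\le Ef^2$, we obtain
$$\operatorname{Ent}_x(h)\le\sum_QP_Q(x)\{2+\ell_Q(x)\}\{u(x)-u_Q\}^2 .$$
Consequently,
$$\int m_\pi\operatorname{Ent}_x(h)\,dx\le\sum_Q\int_Q\Big[\int\{2+\ell_Q(x)\}\{u(x)-u_Q\}^2\phi(x-\theta)\,dx\Big]\pi(d\theta).$$

Finally, fix $\theta\in Q$. By (18), $\ell_Q(x)\le2\ell_Q(\theta)+\Lambda\|x-\theta\|^2$. The two inequalities (17), applied to $f(y)=u(\theta+y)-u_Q$, then bound the bracket by
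$$C\int\Big\{1+\frac{\ell_Q(\theta)}{1+\|x-\theta\|^2}\Big\}\|\nabla u(x)\|^2\phi(x-\theta)\,dx .$$
Using (18) in the opposite direction, the factor in braces is at most $1+\Lambda+2\ell_Q(x)$. Integrating over $\theta$ and summing over $Q$ gives
$$\int m_\pi\operatorname{Ent}_x(h)\,dx\le C\int m_\pi\|\nabla u\|^2\Big(1+\sum_QP_Q\ell_Q\Big)dx ,$$
and (19) completes the proof. □

**Proof of Lemma 5.** Put $g=\nabla\log m_\pi$ and $\omega=1/s$. Since $s\ge r$, the function $\omega$ and its first two derivatives are bounded. Two applications of Stein's identity [23] give
$$E_\theta\big[\omega\|X+g-\theta\|^2\big]=E_\theta\big[\omega(p+2\operatorname{div}g+\|g\|^2)+2g^\top\nabla\omega+\Delta\omega\big].$$
Now $ps=pr+p+\operatorname{div}g$ and $\Delta m_\pi/m_\pi=\operatorname{div}g+\|g\|^2$. Therefore
$$E_\theta\big[\omega(pr+\|\delta_\pi-\theta\|^2)\big]=p+E_\theta\big[\Delta(m_\pi\omega)/m_\pi\big].$$
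Substitution into (2) yields (9). □

**Proof of Lemma 6.** Primes denote derivatives in $t$. We have $m_H'=-\beta m_H$, $\lambda'=-\beta'=v$ and $k'=-\gamma$.

Integrating the $b$-derivative of $b^ae^{-bt}$ over $(0,1)$ gives $z+k=a$. Differentiating this identity gives $w+\gamma=\beta$, and the rest of (10) follows. For a function of $t$, the Laplacian is $\Delta f=2(tf''+nf')$. Hence
$$\Delta m_H/m_H=2(z\beta+w-n\beta)=-2k .$$

We next prove (11). Differentiating $tv=\beta-k\lambda$ gives
$$tv'+2v=k(\lambda^2-v).\tag{20}$$
Thus $d=\lambda^2-v$ is positive at $t=0$ and satisfies $td'=2\lambda w+2v-kd$. At a first zero of $d$ we would have $d'>0$, which is impossible. So $v\le\lambda^2$.

Next let $f=t(\lambda\beta-2v)=2n\lambda-2-t\lambda\beta$. At $t=0$ we have $v=\lambda\beta/(n+1)$, so $f>0$ for small $t>0$. At a first positive zero of $f$ we would have $v=\lambda\beta/2$ and
$$f'=a\lambda\beta-\tfrac12z\lambda(\beta-\lambda)>0,$$
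because $z<a$. This is again impossible, so $v\le\lambda\beta/2$.

Finally, $v'=E(\beta-b)^3\le\beta v$. By (20), $k\lambda^2\le(k+z+2)v=(n+1)v$.

It remains to prove (12). Since $s=r+q/n$,
$$\frac{\Delta(m_H/s)}{2m_H}=-\frac ks+\frac1{ns^2}\Big\{(2z-n)q'-tq''+\frac{2tq'^2}{ns}\Big\}.\tag{21}$$
Differentiating $q=1+z\lambda$ twice gives
$$q'=\beta w+\lambda\gamma,\qquad tq''=-2w^2+(\lambda-\beta)(kw-t\lambda\gamma).$$
Put $T=t(\beta^2w+\lambda^2\gamma)$. Using $2z-n=t\beta-k-1$ and $w+\gamma=\beta$, we find
$$(2z-n)q'-tq''=T-\gamma+w(2w-\beta)\le T-\gamma+w^2 .$$
The Cauchy–Schwarz inequality gives $tq'^2\le(w+\gamma)T=\beta T$. Since $ns\ge q$, the expression in braces in (21) is at most
$$T(1+2\beta/q)-\gamma+w^2=J .$$
This proves (12). □
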